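# Globally Accurate Maximum Margin Clustering in Linear Time via Annealed Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum margin clustering (MMC)* seeks the labeling of a dataset on which a soft-margin *support vector machine* has the smallest objective value. Zhao, Wang and Zhang stated that their cutting plane algorithm reaches additive accuracy $C\epsilon$ in time $O(sn)$, for $n$ samples of sparsity $s$ and regularization parameter $C$. Their argument, however, needs global solutions of non-convex subproblems. We propose the *annealed cutting plane (ACPMMC)* algorithm, which caps the weight of each cutting plane and randomly perturbs the hyperplane along the samples close to it. With high probability, it finds a solution within a factor $1+\epsilon$ of the global optimum $J^*\le C$, with the bias term and the class balance constraint included. For data of radius $R$ and a fixed balance ratio, it takes time $O(sn/\epsilon^2)\exp(O(R^2J^*/\epsilon))$. The exponent is smaller when few samples lie near the optimal hyperplane. If their weight within margin $\tau$ is $O(\tau^q)$, the factor $1/\epsilon$ in the exponent becomes $\epsilon^{-(1-q)/(1+q)}$ for $q<1$, logarithmic for $q=1$, and constant for $q>1$. Under the randomized weak exponential time hypothesis, these powers in the exponent are optimal.

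## 1 Introduction

Xu et al. [17] introduced *maximum margin clustering* as an unsupervised counterpart of the *support vector machine (SVM)*. The labels are optimized together with the hyperplane, so the problem is not convex. The first algorithms used semi-definite relaxations [17, 16] or alternating optimization [18].

Zhao, Wang and Zhang [21] then proposed the cutting plane algorithm *CPMMC*. Their main result (Theorems 4.1 and 4.4 there) says that, for fixed $C$ and $\epsilon$, it comes within $C\epsilon$ of the optimum in time $O(sn)$. The accuracy proof treats each non-convex subproblem as solved globally, although the concave-convex procedure used for it is a local method. The number of steps of that procedure is bounded only by experiment. Furthermore, an error of $C\epsilon$ says little when the data cluster well, since the optimum $J^*$ is then far below $C$.

In this paper we prove a stronger theorem, without these gaps, for a new algorithm.

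* The error is *relative*, and it is measured against the global optimum.
* The time is linear in $sn$. Its exponential factor is governed by $J^*$ instead of $C$, and does not otherwise involve $n$ or the dimension.
* The exponent adapts to the margins of the optimal solution. If the density of samples at the optimal hyperplane is bounded, the time is polynomial in $1/\epsilon$.

We also prove conditional lower bounds that match the powers in these exponents. They show that bounded density is the exact threshold for polynomial dependence on $1/\epsilon$.

Section 2 reviews earlier work and fixes notation. Section 3 describes the algorithm, and section 4 proves its accuracy and time complexity; the main result is theorem 4.5. Section 5 studies the dependence on the parameters, and section 6 concludes.

## 2 Notations and Related Works

**2.1 Maximum Margin Clustering** Let $\phi(\mathbf x_1),\dots,\phi(\mathbf x_n)$ be explicitly given feature vectors. We study the problem of [21], with the class balance constraint used there:

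$$\begin{aligned}\min_{\mathbf y\in\{\pm1\}^n}\ \min_{\mathbf w,b,\ \xi_i\ge0}\quad&\frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\xi_i\\ \text{s.t.}\quad&y_i(\mathbf w^T\phi(\mathbf x_i)+b)\ge1-\xi_i,\qquad\Big|\sum_{i=1}^n(\mathbf w^T\phi(\mathbf x_i)+b)\Big|\le l.\end{aligned}\tag{2.1}$$

Let $\bar\phi$ be the mean feature vector, and put $\mathbf z_i=\phi(\mathbf x_i)-\bar\phi$ and $\beta=l/n$. Absorbing $\mathbf w^T\bar\phi$ into $b$ and minimizing over each $y_i$ and $\xi_i$ gives the equivalent problem

$$J^*=\min_{\mathbf w,\ |b|\le\beta}J(\mathbf w,b),\qquad J(\mathbf w,b)=\frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\big(1-|\mathbf w^T\mathbf z_i+b|\big)_+ .\tag{2.2}$$

Later work treated several classes [22], tighter convex relaxations [8] and margin distributions [19]. To our knowledge, it gives no approximation scheme for (2.2).

**2.2 Algorithms with Global Guarantees** Karnin et al. [7] solved the *hard-margin* problem in time $n^{O(1/\theta^2)}$, for margin $\theta$ in the unit ball, and proved that it is NP-hard to approximate within some constant. Their exact algorithm needs every sample to be far from the optimal hyperplane.

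Two general methods apply to soft margins. Write $R=\max_i\|\mathbf z_i\|$. Zhang et al. [20] minimize any Lipschitz loss of a bounded linear predictor by random initialization; see also [5] for ReLU training. Combined with a search over $\|\mathbf w\|$ and $b$, their method reaches error $C\epsilon$ in (2.2) with exponent $\tilde O(CR^2/\epsilon^2)$ in the running time.

Alternatively, one can draw $O(CR^2/\epsilon)$ samples, try all their labelings, and train an *SVM* on each. By the fast rates of Sridharan et al. [15], this also reaches error $C\epsilon$. We have not seen this observation stated for *MMC*, but we regard it as the bound to beat. Table 1 compares the methods at the same relative accuracy.

| Method | Data | Exponent in the running time |
|---|---|---|
| Random initialization [20] | any | $\tilde O\big(R^2C^3/(\epsilon J^*)^2\big)$ |
| Label enumeration with [15] | any | $O\big(R^2C^2/(\epsilon J^*)\big)$ |
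| This paper | any | $O\big(R^2J^*+R^2(L^*)^2/(\epsilon J^*)\big)$ |
| This paper | $0\le q<1$ | $O\big(R^2J^*\epsilon^{-(1-q)/(1+q)}\big)$ |
| This paper | $q=1$ | $O\big(R^2J^*\log(2/\epsilon)\big)$ |
| This paper | $q>1$ | $O(R^2J^*)$ |

Table 1: Cost of reaching $J\le(1+\epsilon)J^*$ for fixed $\beta<1$. Here $L^*\le J^*\le C$ is the slack part of the optimum. The last three rows assume condition (5.13) with fixed $B$ and $q$.

Several of our ingredients have earlier sources. The aggregated constraints are those of Joachims [6] and of [21]. Bounding their total weight is the device of the $\nu$-*SVM* [14]. Our deterministic step is a subgradient step, or equivalently a dual conditional gradient step [2]. Ding and Xu [3] randomized such steps to obtain a bicriteria approximation for the supervised *SVM* with outliers, in time exponential in the squared radius-to-margin ratio divided by $\epsilon$. Adding noise to leave local minima is the idea behind annealing and Langevin methods, whose general bounds are exponential in the dimension [13]. What we add is a margin-dependent perturbation and its dimension-free analysis in theorem 4.1.

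**2.3 Notations** The average number of non-zero features per sample is $s\ge1$. We delete features that vanish on all samples, so the dimension is at most $sn$. Time bounds count arithmetic operations, including square roots, exponentials and random draws. We set $\operatorname{sign}(0)=1$ and write $f_i=\mathbf w^T\mathbf z_i+b$.

If $\beta\ge1$, then $(\mathbf 0,1)$ solves (2.2). We therefore assume $\nu:=1-\beta>0$, and note that $J^*\le J(\mathbf 0,\beta)=\nu C$.

Fix any optimal solution $(\mathbf w^*,b^*)$ and define

$$\mu_i=|\mathbf w^{*T}\mathbf z_i+b^*|,\qquad L^*=\frac Cn\sum_i(1-\mu_i)_+,\qquad I=\{i:\mu_i<1/2\}.$$

The difficulty of reaching additive error $\Delta>0$ will be measured by

$$H(\Delta)=\max_{S\ge0}\{g(S)-\Delta S^2\},\qquad g(S)=\frac Cn\sum_{i\in I}\min\Big\{S,\frac1{\mu_i}\Big\},\tag{2.3}$$

where $1/0=\infty$. The function $H$ is non-negative and non-increasing, and

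$$H(\Delta/c)\le cH(\Delta)\quad(c\ge1),\qquad\qquad H(\Delta)\le(L^*)^2/\Delta.\tag{2.4}$$

For the first inequality, substitute $cS$ for $S$ and use $g(cS)\le cg(S)$. For the second, use $g(S)\le\frac Cn|I|S\le2L^*S$.

The case $R=0$ is trivial. Otherwise, replacing $(\mathbf z_i,\mathbf w,C)$ by $(\mathbf z_i/R,R\mathbf w,R^2C)$ preserves every $f_i$ and multiplies $J$, $L^*$ and $H(\epsilon J^*)$ by $R^2$. **We assume $R=1$ until theorem 4.5.**

## 3 Maximum Margin Clustering via Annealed Cutting Planes

We first replace $J$ by an objective whose cutting planes have size proportional to $J^*$ instead of $C$. We then show how to return to $J$ without breaking the balance constraint, and finally describe the optimization procedure.

**3.1 Capped Cutting Planes** In [21], a constraint selects a subset of the samples and gives each of them weight $C/n$. We limit the total weight to $M>0$:

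$$\begin{aligned}\mathcal A_M&=\Big\{\boldsymbol\alpha\in[0,C/n]^n:\sum_i\alpha_i\le M\Big\},\\ J_M(\mathbf w,b)&=\frac12\|\mathbf w\|^2+\max_{\boldsymbol\alpha\in\mathcal A_M}\sum_i\alpha_i(1-|f_i|).\end{aligned}\tag{3.5}$$

**THEOREM 3.1.** *Let $\rho\ge0$ be the least number with $\frac Cn\#\{i:1-|f_i|>\rho\}\le M$. Then*

$$J_M(\mathbf w,b)=\frac12\|\mathbf w\|^2+M\rho+\frac Cn\sum_i(1-\rho-|f_i|)_+ .\tag{3.6}$$

*Given the $f_i$, both $\rho$ and a maximizing $\boldsymbol\alpha$ can be found in time $O(n)$.*

*Proof.* For $\boldsymbol\alpha\in\mathcal A_M$ we have

$$\sum_i\alpha_i(1-|f_i|)=\rho\sum_i\alpha_i+\sum_i\alpha_i(1-\rho-|f_i|)\le M\rho+\frac Cn\sum_i(1-\rho-|f_i|)_+ .$$

Give weight $C/n$ to the samples with $1-|f_i|>\rho$. If $\rho>0$, its minimality implies $\frac Cn\#\{i:1-|f_i|\ge\rho\}>M$, so the samples with $1-|f_i|=\rho$ can bring the total weight to exactly $M$. Set all remaining weights to zero. This choice attains equality, and linear-time selection computes it. $\square$

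**3.2 Enforcing the Class Balance Constraint** Capping in effect lowers the required margin from $1$ to $1-\rho$. Scaling up both $\mathbf w$ and $b$ would restore the margin, but could violate $|b|\le\beta$. It is enough to scale $\mathbf w$ alone.

**THEOREM 3.2.** *Suppose $|b|\le\beta$ and $J_M(\mathbf w,b)\le\nu M/2$. Then $\rho\le\nu/2$, and $\hat{\mathbf w}=\mathbf w/(1-\rho/\nu)$ satisfies $J(\hat{\mathbf w},b)\le J_M(\mathbf w,b)$.*

*Proof.* Put $V=J_M(\mathbf w,b)$ and $r=\rho/\nu$. By (3.6), $M\rho\le V$, so $r\le1/2$. With $\sigma_i=\operatorname{sign}(f_i)$ we have $1-\sigma_ib\ge\nu$, and hence

$$(1-r)\big(1-\sigma_i(\hat{\mathbf w}^T\mathbf z_i+b)\big)=1-|f_i|-r(1-\sigma_ib)\le1-\rho-|f_i|.$$

The loss of sample $i$ at $(\hat{\mathbf w},b)$ is therefore at most $(1-\rho-|f_i|)_+/(1-r)$. Using (3.6) and $M\rho=\nu Mr\ge2rV$, we obtain

$$J(\hat{\mathbf w},b)\le\frac{V-M\rho}{(1-r)^2}\le\frac{1-2r}{(1-r)^2}\,V\le V.\qquad\square$$

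So a cap of order $J^*/\nu$ loses nothing. The next theorem gives a starting point for guessing $J^*$ and a ball that contains $\mathbf w^*$.

**THEOREM 3.3.** *We have $J^*\ge U_0:=\min\{\nu^2/8,\ \nu C/2\}$ and $\|\mathbf w^*\|\le4J^*/\nu$.*

*Proof.* If $\|\mathbf w^*\|\ge\nu/2$, both claims follow from $J^*\ge\frac12\|\mathbf w^*\|^2$. Otherwise every $\mu_i$ is at most $1-\nu/2$, so $J^*\ge\nu C/2$. The loss term of $J$ is $C$-Lipschitz in $\mathbf w$. Comparing $\mathbf w^*$ with $(1-x)\mathbf w^*$ and letting $x\downarrow0$ gives $\|\mathbf w^*\|^2\le C\|\mathbf w^*\|$. Hence $\|\mathbf w^*\|\le C\le2J^*/\nu$. $\square$

Table 2 gives the outer algorithm. Its inputs are the accuracy $\epsilon\in(0,1]$, the failure probability $\delta\in(0,1)$, and a number

$$\chi\ge H(\epsilon J^*)/J^*.\tag{3.7}$$

By (2.4), **the default $\chi=1/\epsilon$ is valid for every dataset**. The value of $\chi$ is used only to decide when to stop.

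> **ACPMMC for maximum margin clustering**
>
> 1. Take $(\mathbf 0,\beta)$ as the best solution so far, and set $K=1$. Choose a grid $\mathcal B\subset[-\beta,\beta]$ of size $O(1+\beta/(\nu\epsilon))$ that comes within $\nu\epsilon/4000$ of every point of the interval.
> 2. (Round $K$.) For each $U\in\{U_0,2U_0,4U_0,\dots\}$ with $U\le\min\{2\nu C,\nu K/4\}$, set $M=4U/\nu$ and $\Delta=\epsilon U/2$. For each such $U$ and each $b\in\mathcal B$, make $\lceil2e^K\ln(1/\delta)\rceil$ independent runs of table 3. Keep the solution with the smallest $J$ seen so far.
> 3. Let $V$ be the best value. If $K<1+10^7V(1/\nu+\chi)$, increase $K$ by one and go to step 2.
> 4. Return the best $(\mathbf w,b)$ and the labels $\operatorname{sign}(\mathbf w^T\mathbf z_i+b)$.

Table 2: The *ACPMMC* algorithm.

**3.3 Optimization via Annealed Perturbations** A cutting plane computed with the current labels may point away from the optimum, because some of those labels are wrong. To compensate, we occasionally move $\mathbf w$ along $\pm\mathbf z_i$ with a random sign. Samples near the current hyperplane are chosen more often, and the moves shrink over time. In table 3, $\Pi_M$ denotes projection onto the ball $\|\mathbf w\|\le M$.

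> **One run with parameters $M,\Delta,b,K$**
>
> Set $\mathbf w_1=\mathbf 0$, $\ \kappa=\dfrac1{500M}\min\Big\{1,\dfrac{\sqrt\Delta}M\Big\}$ and $T=1+\Big\lceil\dfrac4\kappa\sqrt{K/\Delta}\Big\rceil$. For $t=1,\dots,T$:
>
> 1. Compute $f_i$, $\rho$ and $\boldsymbol\alpha$ at $(\mathbf w_t,b)$ by theorem 3.1. If $\rho\le\nu/2$, submit the candidate $(\mathbf w_t/(1-\rho/\nu),\,b)$.
> 2. Set $\mathbf v_t=\sum_i\alpha_i\operatorname{sign}(f_i)\mathbf z_i-\mathbf w_t$.
> 3. Draw one random vector $\boldsymbol\zeta_t$. For every $i$, each of the outcomes $\mathbf z_i$ and $-\mathbf z_i$ has probability $27\kappa\alpha_ie^{-\kappa t|f_i|}$. With the remaining probability, $\boldsymbol\zeta_t=\mathbf 0$.
> 4. Set $\mathbf w_{t+1}=\Pi_M\Big(\mathbf w_t+\dfrac{2t+1}{(t+1)^2}\mathbf v_t+\dfrac t{\kappa(t+1)^2}\boldsymbol\zeta_t\Big)$.

Table 3: The annealed procedure.

The probabilities in step 3 sum to at most $54\kappa M<1$, so the procedure is well defined. Every candidate satisfies the balance constraint.

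## 4 Theoretical Analysis

We prove accuracy first and then bound the time. Define

$$\lambda_t=\kappa^2t^2,\qquad\eta_t=\lambda_{t+1}-\lambda_t,\qquad\Psi_t=\frac{\lambda_t}2\|\mathbf w_t-\mathbf w^*\|^2,\qquad h(S)=Me^{-S/2}+\frac Cn\sum_{i\in I}e^{-S\mu_i}.$$

We follow the expectation of $e^{-\Psi_t}$. A symmetric move along $\mathbf z_i$ increases it when $\mathbf w_t$ and $\mathbf w^*$ disagree strongly on sample $i$. This gain pays for the wrong labels. The remaining cost depends only on the margins of the optimal solution, whatever path the run takes.

**THEOREM 4.1.** *Suppose $\|\mathbf w^*\|\le M$ and $|b-b^*|\le\Delta/(500M)$. Put $D_t=16\kappa^2M^2+486\kappa\,h(\kappa t)$. Then*

$$\mathbb E\big[e^{-\Psi_{t+1}}\mid\mathbf w_1,\dots,\mathbf w_t\big]\ \ge\ \exp\Big(-\Psi_t+\eta_t\big[J_M(\mathbf w_t,b)-J^*-\tfrac\Delta2\big]-D_t\Big).$$

*Proof.* Condition on $\mathbf w_1,\dots,\mathbf w_t$, and write

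$$\mathbf u=\mathbf w^*-\mathbf w_t,\qquad d_i=\mathbf u^T\mathbf z_i,\qquad a_i=\kappa t|f_i|,\qquad r_i=\kappa t|d_i|,\qquad\omega=|b-b^*|.$$

Then $|f_i+d_i|$ differs from $\mu_i$ by at most $\omega$. Also $2\kappa^2t\le\eta_t\le3\kappa^2t$.

*The cutting plane.* Since $\boldsymbol\alpha\in\mathcal A_M$,

$$J^*\ge\frac12\|\mathbf w_t+\mathbf u\|^2+\sum_i\alpha_i(1-|f_i+d_i|)-M\omega .$$

Subtract this from $J_M(\mathbf w_t,b)=\frac12\|\mathbf w_t\|^2+\sum_i\alpha_i(1-|f_i|)$. For all real $f,d$ we have $|f+d|-|f|\le\operatorname{sign}(f)\,d+2(|d|-|f|)_+$, so

$$J_M(\mathbf w_t,b)-J^*-M\omega\le\mathbf v_t^T\mathbf u-\frac12\|\mathbf u\|^2+2\sum_i\alpha_i(|d_i|-|f_i|)_+ .\tag{4.8}$$

*The update.* Put $\mathbf G=\eta_t\mathbf v_t+\kappa t\boldsymbol\zeta_t$, so that $\mathbf w_{t+1}=\Pi_M(\mathbf w_t+\mathbf G/\lambda_{t+1})$. The projection does not increase the distance to $\mathbf w^*$. Therefore

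$$\Psi_t-\Psi_{t+1}\ge\mathbf G^T\mathbf u-\frac{\eta_t}2\|\mathbf u\|^2-\frac{\|\mathbf G\|^2}{2\lambda_{t+1}} .$$

Because $\|\mathbf v_t\|\le2M$ and $\eta_t^2\le4\kappa^2\lambda_{t+1}$,

$$\frac{\|\mathbf G\|^2}{2\lambda_{t+1}}\le\frac{\eta_t^2\|\mathbf v_t\|^2+\lambda_t\|\boldsymbol\zeta_t\|^2}{\lambda_{t+1}}\le16\kappa^2M^2+\|\boldsymbol\zeta_t\|^2 .$$

Let $Y=\sum_i6\kappa\alpha_i(r_i-a_i)_+$. Combining these bounds with (4.8) gives

$$\Psi_t-\Psi_{t+1}\ge\eta_t\big[J_M(\mathbf w_t,b)-J^*-M\omega\big]-16\kappa^2M^2-Y+\big(\kappa t\,\boldsymbol\zeta_t^T\mathbf u-\|\boldsymbol\zeta_t\|^2\big).\tag{4.9}$$

*The perturbation.* On the right of (4.9), only the last parenthesis is random. Since $e^{-\|\mathbf z_i\|^2}\cosh r_i\ge e^{r_i}/6$,

$$\begin{aligned}\mathbb E\,e^{\kappa t\boldsymbol\zeta_t^T\mathbf u-\|\boldsymbol\zeta_t\|^2}&\ge1+\sum_i54\kappa\alpha_ie^{-a_i}\Big(\frac{e^{r_i}}6-1\Big)\\&=\Big[1+\sum_i6\kappa\alpha_ie^{r_i-a_i}\Big]-\sum_i3\kappa\alpha_ie^{-a_i}(18-e^{r_i}).\end{aligned}\tag{4.10}$$

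The weights $6\kappa\alpha_i$ sum to less than one. Jensen's inequality, with the remaining weight placed at zero, gives

$$e^Y\le1+\sum_i6\kappa\alpha_i\big(e^{(r_i-a_i)_+}-1\big).$$

So the square bracket in (4.10) is at least $e^Y$. Next, $18-x\le81/x$ for all $x>0$. The last sum in (4.10) is thus at most

$$Z:=243\kappa\sum_i\alpha_ie^{-a_i-r_i}\le243\kappa M<\frac12 .$$

As $Y\ge0$, it follows that

$$\mathbb E\,e^{\kappa t\boldsymbol\zeta_t^T\mathbf u-\|\boldsymbol\zeta_t\|^2}\ge e^Y-Z\ge e^Y(1-Z)\ge e^{Y-2Z}.\tag{4.11}$$

Finally, $a_i+r_i\ge\kappa t|f_i+d_i|$, and $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. Hence $e^{-a_i-r_i}\le e^{-\kappa t\mu_i}+\kappa t\omega$. Splitting the samples into $I$ and its complement yields

$$2Z\le486\kappa\,h(\kappa t)+486\kappa^2tM\omega\le486\kappa\,h(\kappa t)+243\eta_tM\omega .$$

Now exponentiate (4.9), take expectations and apply (4.11). The terms in $Y$ cancel, and $244M\omega\le\Delta/2$. This proves the theorem. $\square$

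Summing the costs $D_t$ bounds the success probability of one run.

**THEOREM 4.2.** *Assume the hypotheses of theorem 4.1, and let $K\ge1+10^6(M+H(\Delta))$. With probability at least $\frac12e^{-K}$, some $t\le T$ satisfies $J_M(\mathbf w_t,b)\le J^*+\Delta$.*

*Proof.* Put $\Gamma_t=\sum_{j=1}^{t-1}(D_j-\eta_j\Delta/2)$ and $S=\kappa(t-1)$. Since $h$ is decreasing,

$$\sum_{j=1}^{t-1}\kappa\,h(\kappa j)\le\int_0^Sh(x)\,dx\le2M+g(S).$$

Also $\sum_{j<t}\eta_j\ge S^2$ and $16\kappa M^2\le\sqrt\Delta/2$. Hence

$$\Gamma_t\le\Big(\frac{\sqrt\Delta S}2-\frac{\Delta S^2}8\Big)+972M+\Big(486g(S)-\frac{\Delta S^2}4\Big)-\frac{\Delta S^2}8 .$$

The first parenthesis is at most $1$. By (2.4), the second is at most $486H(\Delta/1944)\le10^6H(\Delta)$. Thus $\Gamma_t\le K-\Delta S^2/8$, and the choice of $T$ gives

$$\Gamma_t\le K\ \text{ for all }t,\qquad\Gamma_T\le-K.\tag{4.12}$$

Let $t_0$ be the first $t$ with $J_M(\mathbf w_t,b)\le J^*+\Delta$, or $\infty$ if there is none. By theorem 4.1, the process $X_t=e^{\Gamma_t-\Psi_t}$ stopped at $t_0$ is a submartingale. It starts at $X_1\ge e^{-\kappa^2M^2/2}\ge0.9$. Since $\Psi_t\ge0$, (4.12) gives

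$$0.9\le\mathbb EX_{\min\{t_0,T\}}\le e^K\Pr[t_0\le T]+e^{-K}.$$

The claim follows from $e^{-K}\le e^{-1}<0.4$. $\square$

We can now establish the accuracy of the whole algorithm.

**THEOREM 4.3.** *Let $K^*=\lceil1+10^7(J^*/\nu+H(\epsilon J^*))\rceil$. ACPMMC does not stop before completing round $K^*$. With probability at least $1-\delta$, its best solution after that round satisfies $J\le(1+\epsilon)J^*$.*

*Proof.* The first claim follows from $V\ge J^*$ and (3.7).

By theorem 3.3, the sequence $U_0,2U_0,\dots$ contains some $U\in[J^*,2J^*)$. This value is tried in round $K^*$, because $J^*\le\nu C$ and $8J^*/\nu\le K^*$. For this value,

$$\|\mathbf w^*\|\le M\le8J^*/\nu,\qquad\epsilon J^*/2\le\Delta\le\epsilon J^*,\qquad H(\Delta)\le2H(\epsilon J^*).$$

Some $b\in\mathcal B$ lies within $\nu\epsilon/4000=\Delta/(500M)$ of $b^*$. Theorem 4.2 applies to each run with these parameters, so all of them fail with probability at most $\delta$.

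A successful run reaches $J_M(\mathbf w_t,b)\le J^*+\Delta\le2U=\nu M/2$. By theorem 3.2, it then submits a candidate with $J\le J^*+\Delta\le(1+\epsilon)J^*$. $\square$

This conclusion implies the form of accuracy stated in [21, Theorem 4.1]. Given $J(\mathbf w,b)\le(1+\epsilon)J^*$, set

$$(\mathbf w',b')=\frac{(\mathbf w,b)}{1+\epsilon},\qquad\xi=\frac1{(1+\epsilon)n}\sum_i(1-|f_i|)_+ .$$

Then $|b'|\le\beta$, the average slack of $(\mathbf w',b')$ is at most $\xi+\epsilon$, and $\frac12\|\mathbf w'\|^2+C\xi\le J^*$.

We turn to the running time. Put

$$W=\frac{sn}{\nu\epsilon}\Big(1+\frac\beta{\nu\epsilon}\Big)\log\frac2\delta .$$

**THEOREM 4.4.** *Each iteration of table 3 takes time $O(sn)$. The first $K$ rounds of ACPMMC take time $O(WK^{3/2}e^K)$.*

*Proof.* We never form the dense vectors $\mathbf z_i$ all at once. Instead we use

$$\mathbf w^T\mathbf z_i=\mathbf w^T\phi(\mathbf x_i)-\mathbf w^T\bar\phi,\qquad\sum_ic_i\mathbf z_i=\sum_ic_i\phi(\mathbf x_i)-\Big(\sum_ic_i\Big)\bar\phi .$$

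So all the $f_i$, the vector $\mathbf v_t$ and the value of a candidate cost $O(sn)$. The radius is computed in the same way during preprocessing. Selection and sampling cost $O(n)$, and the update is linear in the dimension.

In round $K$ we have $M/\Delta=8/(\nu\epsilon)$, so

$$T=O\big(\sqrt K(1+M^2/\Delta)\big)=O\big(\sqrt K(1+M/(\nu\epsilon))\big).$$

The values of $M$ form a geometric sequence bounded by $K$. There are $O(\log(2K/\nu))$ of them, because $U/U_0\le\max\{4,2K/\nu\}$. The corresponding values of $T$ therefore sum to $O(K^{3/2}/(\nu\epsilon))$. Multiply by $|\mathcal B|$ and by the number of repetitions, and sum over the rounds. $\square$

Undoing the normalization $R=1$ gives the main result.

**THEOREM 4.5.** *Consider any dataset of $n$ samples with sparsity $s$ and radius $R$. Let $C>0$, $0\le l<n$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and let $\chi$ satisfy (3.7). With probability at least $1-\delta$, both of the following hold.*

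*(a) ACPMMC has found a feasible solution with $J\le(1+\epsilon)J^*$ after time*

$$O(W)\cdot\exp\Big(O\big(R^2J^*/\nu+R^2H(\epsilon J^*)\big)\Big),\qquad\text{where}\quad H(\epsilon J^*)\le\frac{(L^*)^2}{\epsilon J^*}\le\frac{J^*}\epsilon .$$

*(b) It stops and returns such a solution within time $O(W)\exp\big(O(R^2J^*(1/\nu+\chi))\big)$.*

*With $\chi=1/\epsilon$, it always stops within time $O(W)\exp(O(CR^2/\epsilon))$.*

*Proof.* Work with $R=1$. Part (a) follows from theorems 4.3 and 4.4 and from (2.4). On the event of theorem 4.3, we have $V\le2J^*$ from round $K^*$ on. Step 3 of table 2 then stops the algorithm by round $O(1+J^*(1/\nu+\chi))$, which gives (b). In all cases $V\le\nu C$, which gives the last claim. Rescale as in section 2.3. $\square$

The same potential also controls the clustering itself. We again normalize to $R=1$.

**THEOREM 4.6.** *Assume the hypotheses of theorem 4.2, together with $|b|\le\beta$, $J^*\le\nu M/2$ and $\Delta\le M^2$. With probability at least $e^{-17K}$, the hyperplanes $(\mathbf w_T,b)$ and $(\mathbf w^*,b^*)$ give the same label to every sample with $\mu_i\ge2\sqrt\Delta$.*

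*Proof.* We have $J_M(\mathbf w,b)\ge J^*$ for every $\mathbf w$, since otherwise theorem 3.2 would give a feasible value below $J^*$. Iterating theorem 4.1 and using (4.12), we get

$$\mathbb Ee^{-\Psi_T}\ge0.9\,e^{-\Gamma_T-\Delta\lambda_T}\ge2e^{-\Delta\lambda_T}.$$

As $e^{-\Psi_T}\le1$, the event $\Psi_T\le\Delta\lambda_T$ has probability at least $e^{-\Delta\lambda_T}$. Moreover, $\Delta\lambda_T\le(4\sqrt K+2\kappa\sqrt\Delta)^2\le17K$.

On this event, $\|\mathbf w_T-\mathbf w^*\|\le\sqrt{2\Delta}$. Also $|b-b^*|\le\sqrt\Delta/500$. So the two decision values of each sample differ by less than $2\sqrt\Delta$. $\square$

If all $\mu_i$ are positive, then $H(\Delta)\le\frac Cn\sum_{i\in I}1/\mu_i$ for every $\Delta$, so $K$ need not grow as $\Delta\to0$. Once $2\sqrt\Delta\le\min_i\mu_i$, a successful run recovers the entire optimal labeling. Solving the convex problem (2.1) with those labels then gives an exact global optimum.

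## 5 Dependence on the Parameters

This section evaluates the exponent of theorem 4.5 and shows how little it can be improved.

**5.1 How Does the Density near the Hyperplane Affect the Speed?** Margin-based clustering is meant for data whose clusters are separated by a region of low density. We express this by an empirical version of the margin condition of Mammen and Tsybakov [9]. For $B>0$ and $q\ge0$, suppose that some optimal solution satisfies

$$\frac Cn\,\#\{i:\mu_i\le\tau\}\le BJ^*\tau^q\qquad\text{for all }0<\tau\le\tfrac12 .\tag{5.13}$$

Every dataset satisfies this with $q=0$ and $B=2$. The case $q=1$ corresponds to bounded density at the optimal hyperplane. Nothing is assumed about other hyperplanes or other local minima.

**THEOREM 5.1.** *Under (5.13),*

$$\frac{H(\epsilon J^*)}{J^*}\le\begin{cases}\dfrac B{1-q}\Big(\dfrac B{(1-q)\epsilon}\Big)^{(1-q)/(1+q)}&\text{if }0\le q<1,\\[8pt] B\big(1+\tfrac12\ln\max\{1,B/\epsilon\}\big)&\text{if }q=1,\\[4pt] Bq/(q-1)&\text{if }q>1.\end{cases}$$

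*Proof.* Applying (5.13) with $\tau=\min\{1/2,1/x\}$ gives

$$g(S)=\int_0^S\frac Cn\#\{i\in I:\mu_i\le1/x\}\,dx\le BJ^*\int_0^S\min\{1,x^{-q}\}\,dx .$$

For $q>1$, the last integral is at most $q/(q-1)$.

For $q=1$, it is at most $1+\ln\max\{1,S\}$, and $B\ln S-\epsilon S^2$ is decreasing for $S^2\ge B/\epsilon$.

For $q<1$, it is at most $S^{1-q}/(1-q)$. Then $g(S)-\epsilon J^*S^2$ can be positive only if $S^{1+q}\le B/((1-q)\epsilon)$. Substituting this bound on $S$ completes the proof. $\square$

Together with theorem 4.5(a), this gives the last three rows of table 1. The algorithm finds the solution in that time without knowing $B$ or $q$. If they are known, the bound above can be used as $\chi$, and the algorithm also stops in that time.

**5.2 Can the Exponents Be Improved?** The original exponential time hypothesis has recently been refuted; see [11]. We use its weak form, discussed there, for randomized algorithms.

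> **Weak ETH.** There is no $\theta<1$ for which a bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{O(m^\theta)}$.

We need the following known fact. There are constants $d$ and $\gamma>0$, and a polynomial-time map from 3SAT formulas with $m$ clauses to graphs with $k\le m(\log m)^{O(1)}$ vertices and degree at most $d$, such that satisfiability can be decided in polynomial time from any cut within $\gamma k$ edges of the maximum. We call such a cut *good*. This fact is Dinur's nearly linear PCP theorem [4] followed by the linear-size L-reductions from Max-3SAT to bounded-degree Max-Cut [12, 1].

Our reduction uses the relation between sums of absolute projections and signed sums of vectors that is familiar from $L_1$ principal component analysis [10].

**THEOREM 5.2.** *There is an integer constant $A$ with the following property. From such a graph and integers $Q\ge8A$ and $p\ge0$, one can construct in time polynomial in $k,Q,p$ an MMC instance with $l=0$ and $1\le R\le\sqrt2$ such that:*

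1. *$C=p^2+n_0/Q$ for some $n_0\in[Ak,2Ak]$, and $C/2\le J^*\le C$.*
2. *At every optimum, $L^*=\Theta(k/Q)$, all $\mu_i\ge1/Q$, and $\frac Cn\#\{i:\mu_i\le1/2\}=n_0/Q$.*
3. *Any feasible solution with $J\le J^*+k/Q^2$ yields a good cut.*

*Proof.* Choose $A\ge\max\{d,(d^2+2)/(4\gamma)\}$. Let $\mathbf a_1,\dots,\mathbf a_{n_0}\in\mathbb R^k$ consist of $A$ copies of each unit vector $\mathbf e_j$ and one vector $\mathbf e_j-\mathbf e_{j'}$ for each edge $jj'$. If $p>0$, add a new coordinate and $p^2Q$ copies of $\mathbf e_0/p$. The dataset consists of all these vectors and their negatives.

Set $C=n/(2Q)$, so that each opposite pair has weight $1/Q$. The mean is zero, and $l=0$ forces $b=0$.

The new coordinate contributes $\frac12w_0^2+p^2(1-|w_0|/p)_+$. Its minimum is $p^2/2$, attained exactly when $|w_0|=p$, where the added samples have margin $1$. The rest of the objective is

$$J_0(\mathbf w)=\frac12\|\mathbf w\|^2+\frac1Q\sum_i(1-|\mathbf w^T\mathbf a_i|)_+ .$$

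For a sign vector $\mathbf y$, put $\mathbf u(\mathbf y)=\sum_iy_i\mathbf a_i$. Taking $y_i=\operatorname{sign}(\mathbf w^T\mathbf a_i)$ gives

$$J_0(\mathbf w)\ge\frac{n_0}Q-\frac{\|\mathbf u(\mathbf y)\|^2}{2Q^2}+\frac12\Big\|\mathbf w-\frac{\mathbf u(\mathbf y)}Q\Big\|^2 .\tag{5.14}$$

Conversely, for any $\mathbf y$, the entries of $\mathbf u(\mathbf y)$ have absolute value at most $2A$. So $\mathbf w=\mathbf u(\mathbf y)/Q$ has $|\mathbf w^T\mathbf a_i|\le1/2$ for all $i$, and $J_0(\mathbf w)\le n_0/Q-\|\mathbf u(\mathbf y)\|^2/(2Q^2)$. The minimizers of $J_0$ are therefore the vectors $\mathbf u(\mathbf y)/Q$ of largest norm.

At a minimizer, the slack term is at least $n_0/(2Q)$, and $J_0\le J_0(\mathbf 0)=n_0/Q$. Flipping $y_i$ cannot increase $\|\mathbf u(\mathbf y)\|$, so $y_i\mathbf a_i^T\mathbf u(\mathbf y)\ge\|\mathbf a_i\|^2\ge1$. This proves claims 1 and 2.

For claim 3, let $\mathbf y$ be the signs induced by the given $\mathbf w$, and let $\boldsymbol\sigma=(\operatorname{sign}w_j)_{j=1}^k$. Then $\mathbf u(\mathbf y)=A\boldsymbol\sigma+\mathbf r$, where $\mathbf r$ is a signed sum of the edge vectors. We have $\|\mathbf r\|^2\le d^2k$ and $\boldsymbol\sigma^T\mathbf r\le2\operatorname{cut}(\boldsymbol\sigma)$. Thus

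$$\|\mathbf u(\mathbf y)\|^2\le A^2k+4A\operatorname{cut}(\boldsymbol\sigma)+d^2k .$$

A maximum cut, with edge signs chosen to agree with it, gives a signed sum of squared norm at least $A^2k+4A\operatorname{maxcut}$. By (5.14), $\|\mathbf u(\mathbf y)\|^2$ is within $2k$ of the largest possible value. Hence $4A(\operatorname{maxcut}-\operatorname{cut}(\boldsymbol\sigma))\le(d^2+2)k$, and the cut is good. $\square$

**THEOREM 5.3.** *Assume Weak ETH and fix $\theta<1$. In each case below, no randomized algorithm finds a feasible solution with $J\le(1+\epsilon)J^*$, with probability $2/3$, in time $\operatorname{poly}(sn,1/\epsilon)\exp(O(X^\theta))$.*

*(a) $X=R^2J^*/\epsilon$. This holds even on instances with $\epsilon=\Theta(1)$, and even on instances with $CR^2=\Theta(1)$.*

*(b) $X=\epsilon^{-(1-q)/(1+q)}$, for a fixed rational $q\in[0,1)$. This holds even on instances that satisfy (5.13) with $B,C,R=\Theta(1)$.*

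*(c) $X=R^2J^*$. This holds even on instances with $H\equiv0$.*

*Proof.* For (a) and (b), use theorem 5.2 with $\epsilon=k/(CQ^2)$, so that $\epsilon J^*\le k/Q^2$. It suffices to choose polynomially bounded $p$ and $Q$ with $X=O(k)$. The algorithm would then decide 3SAT in time $\exp(m^\theta(\log m)^{O(1)})$.

For (a), take $p=0$. Then $J^*$ and $C$ are $\Theta(k/Q)$ and $\epsilon=\Theta(1/Q)$, so $X=\Theta(k)$. The choices $Q=8A$ and $Q=8Ak$ give the two restrictions.

For (b), take $p=1$ and $Q=8A\lceil k^{1/(1-q)}\rceil$. Then $C=\Theta(1)$, $J^*\ge1/2$ and $\epsilon=\Theta(k^{-(1+q)/(1-q)})$, so $X=\Theta(k)$. The left side of (5.13) vanishes for $\tau<1/Q$. For $\tau\ge1/Q$, it is at most

$$2Ak/Q\le2Ak\,Q^{q-1}\tau^q\le4AJ^*\tau^q .$$

For (c), we adapt the gadget of Karnin et al. [7]. The standard reduction turns a 3SAT formula into a not-all-equal 3SAT formula with $k=O(m)$ variables and $O(m)$ clauses. Represent literals by signed unit vectors. Take the samples $\pm\mathbf e_j$ for each variable, and $\pm(2\boldsymbol\ell_1-\boldsymbol\ell_2-\boldsymbol\ell_3)$ for each clause with literals $\boldsymbol\ell_1,\boldsymbol\ell_2,\boldsymbol\ell_3$. Set $l=0$ and $C=n/2$. Then $R\le4$.

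Let $\boldsymbol\sigma=\operatorname{sign}(\mathbf w)$ and $r=\|\mathbf w-\boldsymbol\sigma\|$. The regularizer and the variable samples contribute at least $k/2+r^2/2$. If $\boldsymbol\sigma$ violates a clause, it is orthogonal to that clause's sample, so

$$J(\mathbf w,0)\ge\frac k2+\frac{r^2}2+(1-4r)_+\ge\frac k2+\frac1{32}.$$

If the formula is satisfiable, a satisfying assignment attains $J^*=k/2$ with all $\mu_i\ge1$, so $H\equiv0$. With $\epsilon=1/(20k)$, any solution of the required accuracy then yields a satisfying assignment. Running the algorithm for the stated time and checking its output would decide satisfiability. $\square$

Part (c) shows that the first term in the exponent of theorem 4.5(a) is needed. Parts (a) and (b) do the same for the second term. In particular, assume Weak ETH, fix $\beta<1$, and bound $B$, $C$ and $R$ by sufficiently large constants. Then time polynomial in $sn$ and $1/\epsilon$ is achievable on all instances with $l\le\beta n$ satisfying (5.13) exactly when $q\ge1$.

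**5.3 Can the Dependence on the Radius Be Removed?** The $O(sn)$ bound in [21] is stated for every dataset, with only $C$ and $\epsilon$ fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm can combine that bound with global accuracy.

**THEOREM 5.4.** *There is a constant $\epsilon>0$ such that, for $C=1$ and $l=0$, finding a feasible solution with $J\le J^*+C\epsilon$ is NP-hard.*

*Proof.* Use theorem 5.2 with $p=0$, $Q=8A$ and $k\ge8$, so that $C\ge1$. Adding two samples at the origin and increasing $C$ by $1/Q$ changes the objective only by a constant. Repeat this until $C$ is the square of an integer. This at most quadruples $C$, so $C\le8Ak/Q=k$. For $\epsilon=1/Q^2$, additive error $C\epsilon$ therefore still yields a good cut.

Now multiply all samples by $\sqrt C$ and replace $C$ by $1$. Under $\mathbf w\mapsto\mathbf w/\sqrt C$, the objective and the allowed error are both divided by the old value of $C$. $\square$

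## 6 Conclusions

Soft-margin *MMC*, with bias and class balance, admits a randomized $(1+\epsilon)$-approximation of its global optimum in time linear in $sn$ when $R^2J^*$, $\epsilon$ and the balance ratio are fixed. The exponential part of the cost is controlled by the optimal value and by the samples near one optimal hyperplane. The time is polynomial in $1/\epsilon$ when their density is bounded.

Under Weak ETH, the powers in the exponents cannot be lowered, although savings of subpolynomial factors in the exponents remain possible. The results are theoretical: we have not optimized the constants, which are too large for practical use as stated, and we report no experiments.
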